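# Bearing-Only Formation Tracking with Fewer Controller States than Disturbance Components: A Hölder Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive bearing-only formation control law of Cheah and Deghat is Hölder continuous and uses $d$ integrators per follower to reject an unknown constant disturbance in $\mathbb R^d$, $d\in\{2,3\}$. This paper shows how far the number of states can be lowered. We consider single-integrator followers that measure bearings and elevation angles, continuous time-invariant laws whose states must stay bounded, and a target that is locally determined by its edge lengths and its leaders. For $1\le k\le d$ and every $\beta<k/d$, we construct a locally $\beta$-Hölder law with $k$ states per follower. From a fixed neighborhood of the target, it rejects every constant disturbance and tracks every constant leader velocity, without communication, a common frame or a disturbance bound. For $\beta>k/d$, no such law exists. With fewer than $d$ states, no continuous law is both uniformly bounded and uniformly convergent over a ball of disturbances. The borderline $\beta=k/d<1$ is settled only for a planar triangle, where it is attained.

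## 1 Introduction

Formation control methods are usually classified by what the agents can sense. Bearing-based methods need little more than a camera, but bearing constraints refer to a common coordinate frame [Zhao and Zelazo, 2016]. Elevation angles remove this requirement in both 2D and 3D [Chen and Sun, 2022].

Two kinds of design reject disturbances exactly. The first uses integral action, which costs $d$ states per follower in $\mathbb R^d$ [Zhao and Zelazo, 2017]. The second adapts scalar gains that multiply a discontinuous signum function [Nguyen et al., 2024; Trinh et al., 2026]. The smooth variants in [Trinh et al., 2026] guarantee ultimate boundedness rather than convergence.

The closest work is [Cheah and Deghat, 2024]. It avoids the signum function by combining a fractional-power feedback with $d$ integrators in each follower's local frame, and it establishes finite-time input-to-state stability (FTISS) with respect to the estimation error. The law is Hölder continuous but not Lipschitz. This raises the question of whether a law of that regularity needs all $d$ integrators.

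For linear regulators, the internal model principle says that it does [Francis and Wonham, 1976]. Lower bounds and minimal orders for nonlinear regulators have been obtained by local analysis [Marconi and Praly, 2008; Natarajan and Weiss, 2019]. However, Hölder maps can raise dimension. Space-filling curves are the classical example [Sagan, 1994], and surjections from squares onto cubes with the critical exponent are given in [Badger and Palmer, 2026; Shchepin, 2026]. A few real numbers can therefore *represent* the disturbance. The difficulty is to *find* these numbers by continuous, decentralized feedback.

Searching along a curve is a known idea in adaptive control [Mårtensson, 1985], and convergence to unstable sets under such searches is studied in [Tyukin et al., 2008]. Mårtensson's search only has to reach an open set of stabilizing parameters. Here each search must stop on a set of measure zero, and the motion of a neighbor can push it past that set. We overcome this by giving each disturbance a Cantor set of representations and proving that the formation cannot generate enough motion to push a search through all of them.

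The contributions are as follows. They concern continuous time-invariant laws with bounded states, under Assumptions 1 and 2 below.

(*i*) For $1\le k\le d$ and $\beta<k/d$, we construct a $\beta$-Hölder law with $k$ states per follower that rejects every constant disturbance (Theorem 3). The admissible initial positions form a neighborhood of the target that does not depend on the disturbance. To our knowledge, no earlier continuous formation control law achieves this with fewer than $d$ states.

(*ii*) For $\beta>k/d$, the disturbances that a $\beta$-Hölder law with $k$ states can reject form a null set (Theorem 1). The least number of states is therefore $\lceil\beta d\rceil$ whenever $\beta d$ is not an integer.

(*iii*) With $k<d$, a law that is uniformly bounded over a ball of disturbances cannot converge uniformly over it. If solutions are unique, every prescribed convergence rate fails for a generic disturbance, in the sense of Baire category (Theorem 2). In this sense the $d$ integrators of Cheah and Deghat cannot be reduced.

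*Notations:* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The vector $\mathrm{sig}(x)^\alpha$ has entries $\mathrm{sign}(x_l)|x_l|^\alpha$. For $0<\alpha\le1$, we have $x^\top\mathrm{sig}(x)^\alpha\ge\|x\|^{1+\alpha}$. A set is *meagre* if it is a countable union of nowhere dense sets.

## 2 Preliminaries

### 2.1 Graph Theory and Elevation Angles

Consider agents at positions $p_i\in\mathbb R^d$ with an undirected sensing graph $\mathcal G$. There are $n_f\ge1$ followers, and the other agents are leaders. Edges between two leaders play no role in the control law. The number of remaining edges is $m$.

Follower $i$ has neighbor set $\mathcal N_i$ and a fixed local frame with orientation $Q_i\in \mathrm{SO}(d)$. Its measurement is $y_i=({}^ig_{ij},f_{ij})_{j\in\mathcal N_i}$, where
$$
{}^ig_{ij}=Q_i^\top\frac{p_j-p_i}{\|p_j-p_i\|},\qquad f_{ij}=\frac{\|p_j-p_i\|}{\rho}.
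$$
The elevation angle function $f_{ij}$ is computed from local bearings to a rod of height $\rho$ in 2D, or to a ball of radius $\rho$ in 3D [Chen and Sun, 2022]. A target configuration $p^*$ defines the desired values $f^*_{ij}$. The formation error $z\in\mathbb R^m$ has entries $z_{ij}=f_{ij}-f^*_{ij}$.

### 2.2 Semialgebraic Sets and Antipodal Points

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. The class is closed under projection, composition, differentiation and maximization.

**Lemma 1** [Bochnak et al., 1998, Ch. 2; Yomdin and Comte, 2004, Ch. 4].

*(a) Every point in the closure of a semialgebraic set $S$ equals $c(0)$ for some continuous semialgebraic curve $c$ with $c((0,1])\subset S$.*

*(b) A semialgebraic function on $(0,1]$ is $C^1$ on some interval $(0,\tau)$ on which its derivative is positive, negative or identically zero. A semialgebraic function on $[0,\infty)$ is bounded by a polynomial for large arguments.*

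*(c) For a semialgebraic family of compact subsets of a fixed ball, there is a constant $C$ such that each member has at most $C$ components, and any two points of a component are joined within it by a path of length at most $C$.*

**Lemma 2** (Borsuk–Ulam) [Matoušek, 2003]. *If $k<d$, every continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^k$ takes the same value at some pair of antipodal points.*

## 3 Lower Bounds for Unknown Constant Disturbance Rejection

In this section, we define the class of control laws and prove two limits on it.

### 3.1 Problem Formulation

The leaders move with a common unknown constant velocity $v^*$. Follower $i$ has velocity $Q_iu_i+\omega_i$, where $u_i$ is its input in its local frame and $\omega_i$ is an unknown constant. In coordinates that translate with the leaders, the leaders are stationary and
$$
\dot p_i=Q_i(u_i+w_i),\qquad w_i:=Q_i^\top(\omega_i-v^*).\tag{1}
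$$
From now on, $p$, $p^*$ and $w$ stack the followers' vectors only, and we call $w$ the disturbance.

A *law of order $k$* has the form
$$
\dot\xi_i=F_i(\xi_i,y_i),\qquad u_i=U_i(\xi_i,y_i),\qquad \xi_i\in\mathbb R^k.\tag{2}
$$
Here $F_i$ and $U_i$ are continuous on $\mathbb R^k\times Y_i$, where $Y_i$ is an open set containing the target measurement $y_i^*$. The law is *$\beta$-Hölder* if these maps are $\beta$-Hölder on compact sets. Solutions are $C^1$ but need not be unique.

For example, the law of [Cheah and Deghat, 2024] is
$$
u_i=k_p\,\mathrm{sig}(s_i)^\alpha-\xi_i,\qquad \dot\xi_i=-k_es_i,\tag{3}
$$
with $s_i=\sum_{j\in\mathcal N_i}{}^ig_{ij}z_{ij}$. It has order $d$ and is $\alpha$-Hölder. As in that paper, physical collisions are not modeled.

*Assumption 1: The graph $\mathcal G$ is connected and contains a leader. The leaders occupy their target positions, and $f_{ij}^*>0$ on every edge.*

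*Assumption 2: The target $p^*$ is an isolated zero of $z$.*

Assumption 2 holds if the target is infinitesimally elevation angle rigid and has two distinct leaders in 2D, or three non-collinear leaders in 3D. In these cases no nonzero infinitesimal rigid motion fixes the leaders, so $\partial z/\partial p$ is injective at $p^*$.

**Problem 1.** *Find a law (2), an initial controller state and a neighborhood of $p^*$ with the following property. For every $w$ and every $p(0)$ in the neighborhood, every solution exists on $[0,\infty)$, has bounded $\xi$, and satisfies $p(t)\to p^*$.*

Boundedness of $\xi$ and time invariance exclude laws that suppress the error by letting a gain grow without bound over time.

### 3.2 Lower Bound Analysis

The frames $Q_i$ are fixed in this subsection and may even be known to the designer.

**Theorem 1.** *Consider a $\beta$-Hölder law of order $k$ and a follower $i$. The set of $w_i$ for which some solution has bounded $\xi_i$ and satisfies $p\to p^*$ has Hausdorff dimension at most $k/\beta$. If $\beta>k/d$, this set has measure zero and the law does not solve Problem 1.*

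*Proof.* Along such a solution, $(\xi_i,y_i)$ stays in a compact subset of $\mathbb R^k\times Y_i$. Hence $\dot\xi_i$ is bounded. Since $y_i$ converges, $u_i$ is uniformly continuous in time. Barbalat's lemma gives $\dot p_i\to0$, so $u_i\to-w_i$.

Taking a limit point of $\xi_i$ shows that $-w_i\in U_i(\mathbb R^k,y_i^*)$. A locally $\beta$-Hölder image of $\mathbb R^k$ has Hausdorff dimension at most $k/\beta$. ∎

The next bound uses continuity alone.

**Theorem 2.** *Consider a law of order $k<d$ and a fixed initial state.*

*(a) Let $\mathcal B$ be a closed ball of disturbances with radius $R>0$. Suppose all solutions with $w\in\mathcal B$ remain in one compact subset $K$ of the domain of the closed loop. Then there is $c>0$ such that, for every $T\ge0$, one of these solutions satisfies*
$$
\max_{t\in[T,T+1]}\|p(t)-p^*\|\ge c .
$$

*(b) Suppose instead that the solution is unique for each $w$. Let $\varepsilon(t)$ be positive and continuous with $\varepsilon(t)\to0$. Then the set of $w$ for which $\xi$ is bounded and $\|p(t)-p^*\|=O(\varepsilon(t))$ is meagre.*

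*Proof.* (a) Fix a follower $i$ and let $M$ bound $\|F_i\|$ on $K$. By uniform continuity, we can choose $\tau\in(0,1]$ and $0<c<R\tau/4$ with the following property. The values of $u_i$ at two points of $K$ differ by at most $R$ whenever their $p$-components differ by at most $2c$ and their $\xi_i$-components by at most $2M\tau$.

For a unit vector $\sigma\in\mathbb R^d$, let $w(\sigma)$ be the center of $\mathcal B$ with $R\sigma$ added to its $i$th block. We claim that, for some $\sigma$, there are solutions $(p^\pm,\xi^\pm)$ with disturbances $w(\pm\sigma)$ such that
$$
\xi_i^+(T)=\xi_i^-(T).\tag{4}
$$

Multiply the disturbance-free part of the vector field by a cutoff that has compact support in the domain and equals one near $K$. This does not change the solutions under consideration. Approximate the result uniformly by smooth, compactly supported fields. For each approximation, $\xi_i(T)$ is a continuous function of $\sigma$, so Lemma 2 gives an antipodal pair with equal values. By compactness of the sphere and the Arzelà–Ascoli theorem, a subsequence of these pairs of trajectories converges on $[0,T+1]$ to solutions satisfying (4).

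Suppose both solutions stay within $c$ of $p^*$ on $[T,T+1]$. Then $\|u_i^+-u_i^-\|\le R$ on $[T,T+\tau]$, and (1) gives
$$
(Q_i\sigma)^\top(\dot p_i^+-\dot p_i^-)\ge 2R-R=R .
$$
Thus $p_i^+-p_i^-$ changes by at least $R\tau>4c$, a contradiction.

(b) Let $(K_j)$ be a compact exhaustion of the domain. Let $E_j$ be the set of $w$ whose solution stays in $K_j$ and satisfies $\|p(t)-p^*\|\le j\varepsilon(t)$ for all $t$. Each $E_j$ is closed by the Arzelà–Ascoli theorem, and it has empty interior by (a). The set in (b) is contained in $\bigcup_jE_j$. ∎

In particular, a law with unique solutions and bounded states needs at least $d$ states to reject an open set of disturbances in finite time.

## 4 Formation Tracking Control with Reduced Memory

In this section, we show that the threshold in Theorem 1 is sharp. Fix $1\le k\le d$ and $0<\beta<k/d$. Choose a positive integer $\ell$ with $k\ell\ge\beta(d\ell+2)$, and put
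$$
B=2^{d\ell+2},\qquad \theta=\frac1{d\ell+2}.
$$

### 4.1 Encoding of the Disturbance

Each follower stores its estimate in $k$ nondecreasing scalars, called *counters*. We need every counter to have its own stopping test and many acceptable stopping points. The construction combines Lebesgue's space-filling curve [Sagan, 1994] with the Gray code for real numbers [Tsuiki, 2002].

**Lemma 3.** *There are a locally $\beta$-Hölder map $\gamma:\mathbb R^k\to\mathbb R^d$, closed sets $\Gamma_1,\dots,\Gamma_k\subset[0,\infty)\times\mathbb R^d$ and a constant $C$ such that:*

*(a) On $[0,N]^k$, for integers $N\ge1$, the norm and the $\beta$-Hölder constant of $\gamma$ are at most $CN$.*

*(b) If $(x^a,v)\in\Gamma_a$ for $a=1,\dots,k$, then $\gamma(x^1,\dots,x^k)=v$.*

*(c) For each $v\in\mathbb R^d$, there is an infinite arithmetic progression of integers $N$ such that, for every $a$, the set $\{x\in[N,N+1]:(x,v)\in\Gamma_a\}$ carries a probability measure $\nu$ with $\nu(I)\le2|I|^\theta$ for all intervals $I$.*

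*Proof.* *Step 1: codes.* Let $T_0(x)=x/2$ and $T_1(x)=1-x/2$. For a bit sequence $b$, put
$$
\pi(b)=\lim_{j\to\infty}T_{b_1}\circ\dots\circ T_{b_j}(0).
$$
The map $\pi$ is onto $[0,1]$. Sequences that share their first $j$ bits have images within $2^{-j}$. The only preimage of $0$ is $000\dots$, and the only preimage of $1$ is $100\dots$.

Suppose $\pi(b)=\pi(b')$ and the sequences first differ at place $j$. For $x,x'\in[0,1]$, the equation $T_0(x)=T_1(x')$ forces $x=x'=1$. Hence both sequences continue with $100\dots$ after place $j$, and they differ at that place only.

For $n\in\mathbb Z$, call $(n,b)$ a *code* of $n+\pi(b)$ if $n$ is even, and of $n+1-\pi(b)$ if $n$ is odd. Its *symbols* are $n$ and the bits. Two codes of one number with different $n$ occur only at integers, and they have the same bits. Thus any two codes of a number differ in at most one symbol, so all its codes agree outside a single position.

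Code vectors coordinate by coordinate. We obtain the *mixing property*: if each symbol of a code agrees with the corresponding symbol of some code of $v$, then it is itself a code of $v$.

*Step 2: storage.* For $j\ge1$, let block $j$ consist of bits $(j-1)k\ell+1,\dots,jk\ell$ of all $d$ coordinates. Divide each block, in a fixed way, into $k$ groups of $d\ell$ bits. Read group $a$ as an integer $m_j^a\in\{0,\dots,2^{d\ell}-1\}$. Counter $a$ stores these integers as
$$
x^a=N^a+\sum_{j\ge1}(4m_j^a+2h_j^a)B^{-j},\qquad N^a\in\mathbb Z_{\ge0},\quad h_j^a\in\{0,1\}.\tag{5}
$$
The bits $h_j^a$ are free and carry no information.

The numbers (5) form a closed set $E$. All their digits are even. Hence two of them that are less than $B^{-j}$ apart, with $j\ge1$, have the same integer part and the same first $j$ digits.

Enumerate $\mathbb Z^d$ as $n_0,n_1,\dots$ with $\|n_j\|_\infty\le j$. Counter 1 also stores the integer symbols of the code: they are $n_j$ when $N^1+1$ is an odd multiple of $2^j$. Every $x\in E^k$ now determines a code. Let $\gamma(x)$ be the vector it represents.

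*Step 3: property (a).* Let $x,x'\in(E\cap[0,N])^k$. If $B^{-j-1}\le\|x-x'\|_\infty<B^{-j}$ with $j\ge1$, then
$$
\|\gamma(x)-\gamma(x')\|_\infty\le2^{-jk\ell}\le B^{-j\beta}\le (B\|x-x'\|_\infty)^\beta .
$$
If $\|x-x'\|_\infty\ge1/B$, use the bound $\|\gamma\|_\infty\le N+1$.

Extend $\gamma$ linearly across the gaps of $E$, one variable at a time. Each extension at most triples the Hölder constant in that variable and does not increase it in the others. Since $E$ contains the nonnegative integers, this proves (a). Extend $\gamma$ to $\mathbb R^k$ by replacing negative arguments with zero.

*Step 4: properties (b) and (c).* Let $\Gamma_a$ consist of the pairs $(x,v)\in E\times\mathbb R^d$ such that the symbols stored by counter $a$ at $x$ agree with some code of $v$. The codes of a convergent sequence of vectors have a subsequence that converges symbol by symbol to a code of the limit. Hence $\Gamma_a$ is closed. Property (b) is the mixing property.

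For (c), fix a code of $v$ with integer symbols $n_j$, and take the $N$ with $N+1\equiv2^j\pmod{2^{j+1}}$. Let $\nu$ be the distribution of (5) when $N^a=N$, the integers $m^a_1,m^a_2,\dots$ come from this code, and the free bits are independent and uniform. An interval of length less than $B^{-l}$ has mass at most $2^{-l}=B^{-l\theta}$. This gives $\nu(I)\le2|I|^\theta$. ∎

### 4.2 Bearing-only Formation Control Law

To keep large disturbances from driving the agents away from the target, we use a barrier, as in prescribed performance control [Mehdifar et al., 2020]. For $0<r<\min f_{ij}^*$, define
$$
\Omega=\{p:\|z(p)\|_\infty<r\},\qquad \psi(x)=\frac{x^2}{2(1-x^2/r^2)},\qquad V(p)=\rho\sum_{l=1}^m\psi(z_l(p)).
$$
Under Assumption 1, $\Omega$ is bounded and open. The function $V$ is smooth and semialgebraic on $\Omega$, and its sublevel sets are compact.

Choose $k_p,k_e>0$, $\alpha\in[\beta,1]$ and an integer $q$ with
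$$
q\theta>\kappa:=\frac3\alpha\Big(1+\frac1\beta\Big).\tag{6}
$$
Follower $i$ has state $\xi_i=(\xi_i^1,\dots,\xi_i^k)$ and applies
$$
\begin{aligned}
u_i&=k_p\,\mathrm{sig}\Big(\sum_{j\in\mathcal N_i}{}^ig_{ij}\,\psi'(z_{ij})\Big)^\alpha-\gamma(\xi_i),\\
\dot\xi_i^a&=k_e\exp(-\xi_i^a)\,\mathrm{dist}\big((\xi_i^a,-u_i),\Gamma_a\big)^q,\qquad a=1,\dots,k .
\end{aligned}\tag{7}
$$
This is a $\beta$-Hölder law of order $k$, with $Y_i$ defined by $|z_{ij}|<r$. By (1), the vector $-u_i$ is within $\|\dot p_i\|$ of $w_i$. So each counter advances until its symbols agree with those of the disturbance that the follower appears to be resisting.

Let $Q=\mathrm{diag}(Q_i)$, and let $\gamma(\xi)$ stack the estimates $\gamma(\xi_i)$. The sum in (7) equals $-Q_i^\top\nabla_{p_i}V$, so the closed loop has the compact form
$$
\dot p=-\varphi(\nabla V(p))+e,\qquad \varphi(s):=k_pQ\,\mathrm{sig}(Q^\top s)^\alpha,\qquad e:=Q(w-\gamma(\xi)).\tag{8}
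$$
In particular,
$$
\dot V\le-\|\nabla V\|\big(k_p\|\nabla V\|^\alpha-\|e\|\big).\tag{9}
$$

### 4.3 Convergence Analysis

The following property of the barrier is proved in the Appendix.

**Lemma 4.** *Under Assumption 1, there is $r_0>0$ such that the following hold for $0<r\le r_0$. Every critical point of $V$ in $\Omega$ satisfies $z=0$, and the set $\{p\in\Omega:\|\nabla V(p)\|\le A\}$ is compact for every $A\ge0$.*

Fix $r\le r_0$. We first bound the amount of motion that the counters can cause, and then show that this motion cannot keep them running. The function $V$ need not be convex, so the first step uses the quantitative Sard argument of [Yomdin and Comte, 2004].

Below, $\mathrm{poly}(N)$ denotes a bound of the form $CN^C$. The constant $C$ may depend on the formation, the design parameters, $\|w\|$ and $V(p(0))$, but not on $N$, $T$ or $\lambda$.

**Lemma 5.** *Consider a solution of (1) and (7) on $[0,T]$ whose counters all lie in $[0,N]$, where $N\ge2$ is an integer. For $j=0,\dots,\lfloor T\rfloor$, let $I_j=[j,j+1]\cap[0,T]$ and $v_j=\max_{I_j}\|\dot p\|$. Then $V\le\mathrm{poly}(N)$ on $[0,T]$, and*
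$$
\sum_jv_j^{q\theta}\le\mathrm{poly}(N).\tag{10}
$$

*Proof.* *Step 1: a priori bounds.* Lemma 3(a) gives $\|e\|\le\mathrm{poly}(N)$. The functions
$$
A\mapsto\max\{V:\|\nabla V\|\le A\},\qquad A\mapsto\max\{\|\nabla V\|+\|\nabla^2V\|:V\le A\}
$$
are finite, by Lemma 4 and compactness of the sublevel sets. They are also nondecreasing and semialgebraic, so they are polynomially bounded. By (9), $V$ decreases whenever $\|\nabla V\|>(\|e\|/k_p)^{1/\alpha}$.

Write $s(t)=\nabla V(p(t))$. It follows that some $L$ with $1\le L\le\mathrm{poly}(N)$ bounds
$$
V,\quad\|s\|,\quad\|\dot s\|,\quad\|\dot p\|,\quad\|\varphi^{-1}(e)\|\qquad\text{on }[0,T].
$$
Put $\mu=k_p\alpha L^{\alpha-1}$. Componentwise estimates give a constant $H\ge1$, independent of $N$, such that for $\|s\|,\|\bar s\|\le L$,
$$
(s-\bar s)^\top(\varphi(s)-\varphi(\bar s))\ge\mu\|s-\bar s\|^2,\qquad\|\varphi(s)-\varphi(\bar s)\|\le H\|s-\bar s\|^\alpha .\tag{11}
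$$

*Step 2: almost critical values.* For a vector $\bar s$ and $\eta>0$, define
$$
Z(\bar s,\eta)=\{V(p)-\bar s^\top p:\ p\in\Omega,\ \|\nabla V(p)-\bar s\|\le\eta\}.
$$
The sets $\{p\in\Omega:\|\nabla V(p)-\bar s\|\le\eta\}$ form a semialgebraic family of compact subsets of a fixed ball. Along a path in such a set, $V-\bar s^\top p$ changes by at most $\eta$ times the length. By Lemma 1(c), $Z(\bar s,\eta)$ has Lebesgue measure at most $C_0\eta$, with $C_0$ independent of $\bar s$ and $\eta$.

*Step 3: freezing the estimate.* Fix $\lambda\in(0,1]$ and set
$$
\delta=\frac12\Big(\frac\lambda{2H}\Big)^{1/\alpha},\qquad\eta=\min\Big\{\frac\delta2,\ \frac\lambda{2\mu},\ \frac{\mu\delta^3}{4LC_0}\Big\}\ \ge\ \frac{\lambda^{3/\alpha}}{\mathrm{poly}(N)} .
$$
The counters are nondecreasing and their sum is at most $kn_fN$. By Lemma 3(a), we can therefore divide $[0,T]$ into at most
$$
\mathrm{poly}(N)\,\lambda^{-3/(\alpha\beta)}\tag{12}
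$$
closed intervals, on each of which $e$ stays within $\mu\eta$ of its initial value.

On one such interval $J$, write this initial value as $\varphi(\bar s)$. Put $W=V-\bar s^\top p$ and $g=s-\bar s$. From (8) and (11),
$$
\dot W\le-\mu\|g\|(\|g\|-\eta),\qquad\|\dot p\|\le H\|g\|^\alpha+\mu\eta .\tag{13}
$$
Whenever $W\notin Z(\bar s,\eta)$, we have $\|g\|>\eta$ and hence $\dot W<0$. Consequently, $W$ takes each value outside $Z(\bar s,\eta)$ at most once on $J$.

*Step 4: counting.* For each $j$ with $v_j\ge\lambda$, choose $t_j\in I_j$ with $\|\dot p(t_j)\|\ge\lambda$. Call $[t_j,t_j+\delta/L]$ a *window*. Since $\delta/L\le1/2$, windows whose indices have the same parity are disjoint.

Suppose a window lies in $J$. By (13), $\|g(t_j)\|\ge2\delta$, so $\|g\|\ge\delta$ throughout the window. Therefore $W$ drops by at least $\mu\delta^3/(2L)$ there. By Step 2 and the choice of $\eta$, the values it takes outside $Z(\bar s,\eta)$ have measure at least $\mu\delta^3/(4L)$.

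Disjoint windows in $J$ give disjoint sets of such values, and the range of $W$ has length at most $L(1+\operatorname{diam}\Omega)$. Hence $J$ contains at most $\mathrm{poly}(N)\lambda^{-3/\alpha}$ windows.

A window that lies in no single $J$ contains the right endpoint of some $J$, and each endpoint belongs to at most two windows. With (12), we obtain
$$
\#\{j:v_j\ge\lambda\}\le\mathrm{poly}(N)\,\lambda^{-\kappa}.
$$
Since $v_j\le L$ and $q\theta>\kappa$, summing over $\lambda=1,\frac12,\frac14,\dots$ gives (10). ∎

**Theorem 3.** *Consider the system (1) under the law (7), with Assumption 1, $r\le r_0$ and the parameters chosen above. For all local frames, all $w$, all $p(0)\in\Omega$ and all $\xi_i(0)\in[0,\infty)^k$, every solution exists on $[0,\infty)$, remains in $\Omega$, and has bounded counters and inputs. Moreover,*
$$
z\to0,\qquad\dot p\to0,\qquad\gamma(\xi_i)\to w_i .
$$
*If Assumption 2 also holds and $r$ is small enough, then (7) solves Problem 1.*

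*Proof.* Suppose some counter is unbounded on the maximal interval of existence. For a large integer $N$, let $T$ be the first time at which a counter reaches $N$. Denote that counter by $x=\xi_i^a$.

Let $P$ be the largest common difference of the progressions that Lemma 3(c) assigns to the followers' disturbances. Choose $N'\in[N-P,N-1]$ in the progression of $w_i$, and let $\nu$ be the corresponding measure. For large $N$, the counter $x$ crosses all of $[N',N'+1]$ during $[0,T]$.

The intervals $X_j=x(I_j)\cap[N',N'+1]$ therefore cover the support of $\nu$. Let $\Delta_j\le1$ be the length of $X_j$. Suppose $X_j$ contains a point $\zeta$ of the support, so that $(\zeta,w_i)\in\Gamma_a$. At every $t\in I_j$ with $x(t)\in X_j$,
$$
\mathrm{dist}\big((x,-u_i),\Gamma_a\big)\le|x-\zeta|+\|u_i+w_i\|\le\Delta_j+v_j .
$$
These times form an interval of length at most one. With $\epsilon=k_e\exp(-N')$, the law (7) gives
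$$
\Delta_j\le\epsilon(\Delta_j+v_j)^q\le2^{q-1}\epsilon\,(\Delta_j+v_j^q).
$$
For large $N$ we have $2^{q-1}\epsilon\le\frac12$, and thus $\Delta_j\le2^q\epsilon\,v_j^q$. The other intervals $X_j$ have no $\nu$-mass. Lemmas 3(c) and 5 now yield
$$
1\le\sum_j\nu(X_j)\le2(2^q\epsilon)^\theta\sum_jv_j^{q\theta}\le\mathrm{poly}(N)\exp\big(-\theta(N-P)\big).
$$
This is false for large $N$. Hence all counters are bounded.

By Lemma 5, $p$ stays in a compact subset of $\Omega$. So the solution exists for all time and the inputs are bounded. Letting $T\to\infty$ in (10) gives $\dot p\to0$, and therefore $-u_i\to w_i$.

Each counter increases to a limit $\bar\xi_i^a$. Its derivative converges to
$$
k_e\exp(-\bar\xi_i^a)\,\mathrm{dist}\big((\bar\xi_i^a,w_i),\Gamma_a\big)^q,
$$
which must be zero. Since $\Gamma_a$ is closed, Lemma 3(b) gives $\gamma(\bar\xi_i)=w_i$. Thus $e\to0$, and (8) gives $\nabla V\to0$. By Lemma 4, every limit point of $p$ satisfies $z=0$.

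Under Assumption 2, take a closed ball about $p^*$ that contains no other zero of $z$. Choose $r$ below the minimum of $\|z\|_\infty$ on its boundary. The component of $\Omega$ containing $p^*$ then lies in this ball, and every solution starting in that component satisfies $p\to p^*$. ∎

Theorems 1 and 3 together give the least order.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $0<\beta<1$. If $\beta d$ is not an integer, the least order of a $\beta$-Hölder law that solves Problem 1 is $\lceil\beta d\rceil$. Otherwise it is $\beta d$ or $\beta d+1$.*

**Remark 1.** The law (7) retains the local FTISS property of (3). Suppose $\alpha<1$ and $\partial z/\partial p$ is injective at $p^*$. Then $V$ has a nondegenerate minimum there, so $\|\nabla V\|^2\ge cV$ nearby for some $c>0$. By (9),
$$
\|e\|\le\tfrac{k_p}2(cV)^{\alpha/2}\quad\Longrightarrow\quad\dot V\le-\tfrac{k_p}2(cV)^{(1+\alpha)/2}.
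$$
This is the FTISS-Lyapunov condition of [Hong et al., 2010], with the estimation error as input.

**Remark 2.** The condition $k<d$ in Theorem 2 is sharp. Under Assumptions 1 and 2 and with $r$ as above, use (3) with $\alpha=1$ and $s_i=-Q_i^\top\nabla_{p_i}V$. This is a smooth law of order $d$. The function $V+\|\xi-w\|^2/(2k_e)$ has derivative $-k_p\|\nabla V\|^2$, so Lemma 4 and LaSalle's principle show that the law solves Problem 1. In the variables $(p,\xi-w)$, the closed loop does not depend on $w$, and $(p^*,0)$ is asymptotically stable. From a fixed initial state, convergence is therefore uniform over bounded sets of disturbances.

## 5 Examples

This section applies the results to two formations from [Cheah and Deghat, 2024], where the exponent is $1/2$.

**The tetrahedron.** Take $d=3$, $k=2$ and $\alpha=\beta=1/2$. Then $\ell=2$, $B=256$, $\theta=1/8$ and $\kappa=18$, so $q=145$ satisfies (6). By Theorem 3, two states per follower give $z\to0$ and recover all three components of each disturbance, with the same Hölder exponent as (3). This holds with the two leaders used in that paper. With three non-collinear leaders, Assumption 2 holds as well, and Corollary 1 shows that two is the least order at this exponent.

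**The planar triangle.** Here $\beta=1/2$ is exactly the borderline for one state. There is no second follower to disturb the search, and a simpler argument reaches the borderline.

**Proposition 1.** *For a planar formation with one follower adjacent to two distinct leaders, a $1/2$-Hölder law of order one solves Problem 1.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and write $p_3^*=p_1+c(p_2-p_1)$. The follower measures $e_j=\rho f_{3j}\,{}^3g_{3j}$ for $j=1,2$. It can therefore compute
$$
x:=Q_3^\top(p_3-p_3^*)=-e_1-c(e_2-e_1),\qquad \dot x=u_3+w .
$$

Closing a Hilbert curve with line segments gives a $1/2$-Hölder loop $\gamma_0$ on $[0,1]$ that is based at the origin and covers $[-1,1]^2$. Concatenate the loops $j\gamma_0(\cdot/j^2)$, of duration $j^2$, for $j=1,2,\dots$, and extend by zero to negative arguments. The resulting curve $\gamma$ has a global $1/2$-Hölder constant $H$, and it visits every point at arbitrarily large parameter values. Set
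$$
u_3=-x-\gamma(\xi),\qquad\dot\xi=\frac{\|x\|^2}{8H^2},\qquad\xi(0)=0 .
$$
These maps depend on the measurement only through $e_1$ and $e_2$, so the closed loop extends continuously to coincident positions.

Choose $\xi^*$ with $\gamma(\xi^*)=w$ and $\|x(0)\|^2<4H^2\xi^*$, and put $\delta=\xi^*-\xi$. As long as $\|x\|^2\le4H^2\delta$, we have $\dot\delta\ge-\delta/2$, so $\delta$ stays positive. At a first time of equality,
$$
\tfrac{d}{dt}\|x\|^2\le-2\|x\|^2+2H\delta^{1/2}\|x\|=-\|x\|^2<-\tfrac12\|x\|^2=\tfrac{d}{dt}(4H^2\delta),
$$
which is impossible. Hence $\xi<\xi^*$ and $x$ is bounded. Since $\|x\|^2$ is integrable and $\dot x$ is bounded, $x\to0$. ∎

## 6 Conclusion

For continuous time-invariant laws with bounded states, and targets satisfying Assumptions 1 and 2, the Hölder threshold for rejecting all constant disturbances with $k\le d$ states per follower is $k/d$. In particular, one state is enough for a continuous law, whereas Lipschitz laws need $d$ states. So do laws that are uniformly bounded and uniformly convergent over a ball of disturbances.

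The law (7) is meant to locate this limit. It uses arbitrarily fine digits of its states, and we claim no robustness to noise or rounding. Whether the borderline $\beta=k/d<1$ is attained for general formations remains open.

## Appendix

*Proof of Lemma 4.* Fix $0<r_1<\min f_{ij}^*$. Let $S$ be the set of pairs $(p,\lambda)$, with $\lambda\in\mathbb R^m$, such that
$$
\|z(p)\|_\infty\le r_1,\quad\|\lambda\|=1,\quad\lambda_lz_l(p)\ge0\ \text{ for all } l,\quad\lambda^\top z(p)>0,\quad\sum_l\lambda_l\nabla z_l(p)=0 .
$$
This set is bounded and semialgebraic. We claim that $\|z\|_\infty$ is bounded away from zero on $S$.

Otherwise, Lemma 1(a) gives a curve $(p(\tau),\lambda(\tau))$ that lies in $S$ for $\tau>0$ and has $z(p(0))=0$. By Lemma 1(b), for small $\tau>0$ the curve is $C^1$ and each $z_l(p(\tau))$ has the same sign as its derivative. Hence
$$
\sum_l\lambda_l(\tau)\,\frac{d}{d\tau}z_l(p(\tau))>0 .
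$$
This contradicts $\sum_l\lambda_l\nabla z_l=0$ and proves the claim. Choose $r_0\in(0,r_1]$ such that $\|z\|_\infty>r_0$ on $S$, and let $r\le r_0$.

The derivative $\psi'(x)=x/(1-x^2/r^2)^2$ has the sign of $x$. At a point of $\Omega$ with $z\ne0$, let $\lambda(p)$ be the vector $(\psi'(z_l))_l$ normalized to unit length. If such a point were critical, then $(p,\lambda(p))$ would lie in $S$, which is impossible.

Finally, suppose a sequence in $\Omega$ with bounded $\nabla V$ converges to a point $p\in\partial\Omega$. Then $\|z(p)\|_\infty=r$, and the norm of $(\psi'(z_l))_l$ tends to infinity along the sequence. A subsequence of the normalized vectors converges to a unit vector $\lambda$. This vector is supported on the edges with $|z_l(p)|=r$, has the sign of $z_l(p)$ on its support, and satisfies $\sum_l\lambda_l\nabla z_l(p)=0$. Again $(p,\lambda)\in S$, which is impossible. Since $\Omega$ is bounded, the sets $\{p\in\Omega:\|\nabla V(p)\|\le A\}$ are compact. ∎
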